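# Convergence of Broyden's method at multiple eigenvalues of nonlinear eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method for nonlinear eigenvalue problems is known to converge superlinearly to simple eigenvalues and, from suitable starting values, linearly to non-semisimple double eigenvalues. We analyze the method, including index-one deflation, for general Jordan structures. At a semisimple eigenvalue of any multiplicity we prove local superlinear convergence, provided that the initial eigenvalue approximation is not exact and the initial matrix is sufficiently close to the Jacobian at the starting point. For a general eigenvalue we use two integers: the smallest partial multiplicity $m$ and, if $m\ge2$, the order $j\le m$ to which the residual vanishes along the lines given by Jordan chains. Arbitrarily close to the eigenpair and its Jacobian there is an open set of complex starting values from which the convergence is superlinear if $m=1$, and linear with factor $\theta$, where $\theta^m+\theta^{m-1}=1$, if $j=m$. If $j<m$ and the matrix has rank at least two at the eigenvalue, there is such an open set from which the convergence is sublinear, with error of exact order $k^{-2/(m-j)}$. This last case includes every Jordan block of size at least three.

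## 1. Introduction

Let $M(\lambda)\in\mathbb C^{n\times n}$ depend analytically on $\lambda$, with $\det M\not\equiv0$. The nonlinear eigenvalue problem (NEP) $M(\lambda)v=0$, together with a linear normalization, is the system

$$
M(\lambda)v=0,\qquad c^Hv=1. \tag{1.1}
$$

See [7] for a survey. Jarlebring [8] developed a structured and deflated form of Broyden's method [1] for (1.1), which needs only one product with $M(\lambda)$ per iteration.

The convergence theorem in that work, [8, Theorem 5.1], concerns an eigenvalue of geometric multiplicity one which has not been deflated before. Under nondegeneracy conditions on the eigenvector, it states that the Jacobian is singular exactly when there is a Jordan chain of length two. Superlinear convergence to simple eigenvalues then follows from the theory for invertible Jacobians [2, 6]; see [9] for explicit rates.

Less is known when the Jacobian is singular. Decker and Kelley [3] proved linear convergence with factor $(\sqrt5-1)/2$ at first-order singularities with a one-dimensional null space. For (1.1), this corresponds to a non-semisimple double eigenvalue. For the same class of singularities, Mannel [10] enlarged the domain of convergence by a preceding Newton-like step and proved that the Broyden matrices converge. Singularities of higher order are treated there only by experiments, which suggest that the results extend, and nonisolated solutions are left open.

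The theory for methods which recompute the Jacobian is more complete. Szyld and Xue [12] showed that several Newton-like methods for NEPs converge at least quadratically to semisimple eigenvalues, and in general linearly to defective ones. Zeng [13] obtained quadratic convergence to nonisolated solutions with a rank-truncated Newton method.

We study the unmodified Broyden iteration without restricting the algebraic or the geometric multiplicity. After recalling the algorithm (Section 2), we state three results (Section 3).

- Superlinear convergence extends from simple to semisimple eigenvalues, for starting values as in Theorem 3.2. This includes the remaining copies of a partly deflated eigenvalue. The proof is in Section 4.
- The factor $(\sqrt5-1)/2$ is the case $m=2$ of a family of convergence factors $\theta_m$. They occur for open sets of starting values when the residual vanishes to the full order $m$ along Jordan chains (Section 5).
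- If it vanishes to lower order, and $M$ has rank at least two at the eigenvalue, there are open sets of arbitrarily accurate starting values from which the error decays only like a power of $1/k$ (Section 6).

Singularity of the Jacobian therefore neither rules out superlinear convergence nor implies that convergent iterations are, in general, linearly convergent.

## 2. Background and basic algorithm

### 2.1. Broyden's method

We write $x=(v,\lambda)$ and regard $F(x)=M(\lambda)v$ as a map on the affine space $\{c^Hv=1\}\times\mathbb C$. Its Jacobian is

$$
F'(x):c^\perp\times\mathbb C\to\mathbb C^n,\qquad F'(x)(d,\tau)=M(\lambda)d+\tau M'(\lambda)v .
$$

A *starting value* is a point $x_1$ of the affine space together with a linear map $J_1:c^\perp\times\mathbb C\to\mathbb C^n$. With $r_k=F(x_k)$ and $\Delta x_k=(\Delta v_k,\Delta\lambda_k)$, the iteration is

$$
J_k\Delta x_k=-r_k,\qquad x_{k+1}=x_k+\Delta x_k,\qquad J_{k+1}=J_k+\frac{r_{k+1}\Delta x_k^H}{\|\Delta x_k\|^2}. \tag{2.1}
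$$

It *breaks down* if $J_k$ is singular while $r_k\neq0$. Termination with $r_k=0$ is counted as superlinear convergence. The iterates do not change if $F$ and $J_1$ are multiplied from the left by the same invertible map.

By [8, Theorem 3.1], Broyden's method preserves linear constraints which hold at $x_1$ and are represented exactly in the initial matrix. Hence (2.1) is the undamped $J$-version of [8], restricted to the space which contains its steps. The structured version produces the same iterates whenever the inverses which it stores exist [8, Theorem 3.2]. The damping in [8] only shortens steps above a fixed threshold. It is inactive in our results, where all steps can be taken arbitrarily small.

### 2.2. Deflation

Let $(X,S)$ be a minimal invariant pair of index one, so that $X\in\mathbb C^{n\times p}$ has full column rank. Following Effenberger [5], the method in [8] computes the next eigenvalue from

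$$
M(\lambda)v+U(\lambda)u=0,\qquad X^Hv=0,\qquad c^Hv=1,
$$

where $U$ is analytic and $U(\lambda)(\lambda I-S)=M(\lambda)X$.

Let the columns of $X_\perp$ be an orthonormal basis of $\ker X^H$, and write $v=X_\perp v'$. This change of variables is isometric. The deflated iteration is therefore (2.1) for the unknown vector $(v',u)$, the normalization vector $(X_\perp^Hc,0)$, and the $n\times n$ matrix

$$
\widetilde M(\lambda)=\begin{bmatrix}M(\lambda)X_\perp&U(\lambda)\end{bmatrix}.
$$

This matrix satisfies

$$
\widetilde M(\lambda)^{-1}=\begin{bmatrix}I&0\\0&\lambda I-S\end{bmatrix}\begin{bmatrix}X_\perp&X\end{bmatrix}^{-1}M(\lambda)^{-1}. \tag{2.2}
$$

Recall that the partial multiplicities of an eigenvalue $\lambda_*$ are the positive exponents in the local Smith form. The eigenvalue is semisimple if they all equal one, that is, if $M^{-1}$ has a simple pole at $\lambda_*$. Two facts follow from (2.2).

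- If $\lambda_*$ is not an eigenvalue of $S$, it has the same partial multiplicities for $M$ and $\widetilde M$.
- If $\lambda_*$ is semisimple for $M$ and is still an eigenvalue of $\widetilde M$, it is semisimple for $\widetilde M$. This holds also when it is an eigenvalue of $S$.

We state all results for (2.1). They apply to the deflated method when $M$ is replaced by $\widetilde M$.

## 3. Convergence theory

### 3.1. Main results

Let $x_*=(v_*,\lambda_*)$ solve (1.1), and let $m$ be the smallest partial multiplicity of $\lambda_*$. If $m\ge2$, every eigenvector $v^{(0)}$ starts a Jordan chain of length two:

$$
M(\lambda_*)v^{(1)}+M'(\lambda_*)v^{(0)}=0 .
$$

In that case we let $j$ be the largest integer such that

$$
M(\lambda_*+t)\,(v^{(0)}+tv^{(1)})=O(t^j) \tag{3.1}
$$

for all such chains with $c^Hv^{(0)}=1$ and $c^Hv^{(1)}=0$. We show below that $2\le j\le m$. Let $\theta_m\in(0,1)$ be the positive root of $\theta^m+\theta^{m-1}=1$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

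**Theorem 3.1 (Convergence and Jordan structure).** *Let $x_*$ solve (1.1) and let $\varepsilon>0$. If $m\ge2$ and $j<m$, assume that $\operatorname{rank}M(\lambda_*)\ge2$. Then there is a nonempty open set of starting values with*

$$
\|x_1-x_*\|<\varepsilon,\qquad\|J_1-F'(x_*)\|<\varepsilon,
$$

*for which (2.1) does not break down, stays within distance $\varepsilon$ of $x_*$, and converges to a solution $x_\infty=(v_\infty,\lambda_*)$ as follows.*

*(i) If $m=1$, the convergence is Q-superlinear.*

*(ii) If $m\ge2$ and $j=m$, then $(\lambda_{k+1}-\lambda_*)/(\lambda_k-\lambda_*)\to\theta_m$.*

*(iii) If $m\ge 2$ and $j<m$, then $\|x_k-x_\infty\|\asymp|\lambda_k-\lambda_*|\asymp k^{-2/(m-j)}$.*

In two cases the conclusion also holds for the usual initialization with the Jacobian at $x_1$.

**Theorem 3.2 (Semisimple eigenvalues).** *Let $x_*$ solve (1.1), with $\lambda_*$ semisimple. There is $\delta>0$ such that, if*

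$$
\|x_1-x_*\|<\delta,\qquad\lambda_1\ne\lambda_*,\qquad\|J_1-F'(x_1)\|\le|\lambda_1-\lambda_*|^2,
$$

*then (2.1) does not break down and converges Q-superlinearly to a solution $(v_\infty,\lambda_*)$. All iterates lie within $O(\|x_1-x_*\|)$ of $x_*$.*

**Theorem 3.3 (One Jordan chain with $j=m$).** *Let $x_*$ solve (1.1), where $\lambda_*$ has geometric multiplicity one and $j=m\ge2$. For every $C>0$ there is $\delta>0$ such that, if*

$$
0<|\lambda_1-\lambda_*|<\delta,\qquad\|r_1\|\le C|\lambda_1-\lambda_*|^m,\qquad J_1=F'(x_1),
$$

*then (2.1) does not break down, $x_k\to x_*$, and $(\lambda_{k+1}-\lambda_*)/(\lambda_k-\lambda_*)\to\theta_m$.*

For $n=1$, the factor $\theta_m$ is the known factor of the secant method at a root of multiplicity $m$; see [4]. For $m=2$ and geometric multiplicity one, the rate is that of [3].

**Example 3.4 (Jordan block).** Let $M(\lambda)=A-\lambda I$, where $\lambda_*$ belongs to a single Jordan block of $A$, of size $m\ge3$. The left side of (3.1) equals $-t^2v^{(1)}$ with $v^{(1)}\ne0$, so $j=2$. Moreover, $\operatorname{rank}M(\lambda_*)=n-1\ge2$. Theorem 3.1 gives open sets of starting values with $|\lambda_k-\lambda_*|\asymp k^{-2/(m-2)}$.

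**Remark 3.5 (Scope).** Theorem 3.1 does not describe all starting values near $(x_*,F'(x_*))$. In its proof we first fix an arbitrarily small error in the initial matrix, and then take $x_1$ close to a solution. In particular, (iii) is not claimed for $J_1=F'(x_1)$. The starting values are complex in general.

### 3.2. Local structure of the residual

From now on $\lambda_*=0$. Let

$$
\mathcal E=\ker M(0),\qquad\mathcal Z=\{z\in\mathcal E:c^Hz=1\},\qquad\mathcal T=\mathcal E\cap c^\perp .
$$

Choose complements such that $c^\perp=\mathcal Y\oplus\mathcal T$ and $\mathbb C^n=\operatorname{range}M(0)\oplus\mathcal C$. Then $\mathbb C^n=\mathcal Y\oplus\mathcal E$, $\dim\mathcal Y=\operatorname{rank}M(0)$, and $\dim\mathcal C=\dim\mathcal T+1$. For small $\lambda$, the map

$$
\mathcal Y\times\mathcal C\to\mathbb C^n,\qquad(y,f)\mapsto M(\lambda)y+f \tag{3.2}
$$

has a bounded analytic inverse. Hence there is a unique analytic family $\Gamma(\lambda)=\sum_{i\ge1}\Gamma_i\lambda^i:\mathcal E\to\mathcal Y$ such that $M(\lambda)(I+\Gamma(\lambda))$ maps $\mathcal E$ into $\mathcal C$.

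This restriction is a Schur complement of $M$ and has the same partial multiplicities. It therefore equals $\lambda^ma(\lambda)$, where $a(\lambda):\mathcal E\to\mathcal C$ is analytic and $a(0)\ne0$. In the semisimple case $a(0)$ is invertible.

Every normalized vector can be written uniquely as $v=z+\Gamma(\lambda)z+w$ with $z\in\mathcal Z$ and $w\in\mathcal Y$, and then

$$
F(v,\lambda)=M(\lambda)w+\lambda^ma(\lambda)z. \tag{3.3}
$$

Since $\mathcal Z$ spans $\mathcal E$, we have $a(0)z\ne0$ on a dense open subset of $\mathcal Z$.

If $m=1$, then $a(0)z=M'(0)z+M(0)\Gamma_1z$. Thus $a(0)z\neq0$ implies $M'(0)z\notin\operatorname{range}M(0)$, and so

$$
\ker F'(z,0)=\mathcal T\times\{0\}. \tag{3.4}
$$

If $m\ge2$, the chains in (3.1) are $v^{(0)}=z$, $v^{(1)}=\Gamma_1z+\sigma$ with $z\in\mathcal Z$ and $\sigma\in\mathcal T$. At $\lambda=t$, the vector $v^{(0)}+tv^{(1)}$ has the components $z+t\sigma$ and

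$$
w=\sum_{i\ge2}q_i(z,\sigma)t^i,\qquad q_i(z,\sigma):=-\Gamma_iz-\Gamma_{i-1}\sigma .
$$

By (3.2) and (3.3), $2\le j\le m$ and $q_i\equiv0$ for $2\le i<j$. If $j<m$, then $q_j\not\equiv0$.

## 4. Superlinear convergence

When the solutions are not isolated, $J_k$ must remain invertible although the Jacobian at the limit is singular. We adapt the bounded deterioration argument of [2] by splitting the matrix error into two parts. One part obeys the usual estimate, and the other has summable increments.

**Lemma 4.1 (Affine solution sets).** *For every $\kappa\ge1$ there is $\eta=\eta(\kappa,n)>0$ with the following property. Let $P$ be a projector on $\mathbb C^n$ with $\|P\|\le\kappa$. Let $K$ be an analytic map from the ball of radius $R$ about $x_0$ to $\mathbb C^n$ which vanishes at the points of $x_0+\ker P$, and let $K'$ have Lipschitz constant $\Lambda$. Suppose that*

$$
\|K'(x_0)-P\|\le\eta,\qquad\Lambda R\le\eta,\qquad\|x_1-x_0\|\le\eta R,\qquad\|B_1-I\|\le\eta .
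$$

*Then Broyden's method for $K$, started at $(x_1,B_1)$, does not break down, stays in the ball, and converges Q-superlinearly to a point of $x_0+\ker P$.*

*Proof.* All $O$-constants depend only on $\kappa$ and $n$. Denote the steps by $s_k$, put $\hat s_k=s_k/\|s_k\|$, and set

$$
e_k=P(x_k-x_0),\qquad p_k=x_k-e_k,\qquad A_k=K'(p_k)+I-P,\qquad D_k=A_k^{-1}B_k-I .
$$

If $e_k=0$, the iteration terminates, so we assume $e_k\neq0$. As long as $p_k$ is in the ball, $A_k=I+O(\eta)$. Moreover, $K(p_k)=0$ and $K'(p_k)$ vanishes on $\ker P$, so $K'(p_k)=A_kP$.

We show by induction that $\|D_k\|\le1/(4\kappa)$, $\|e_k\|\le2^{1-k}\|e_1\|$, and $\|s_i\|\le\frac32\|e_i\|$ for $i<k$. These bounds keep $x_k$ and $p_k$ within $O(\eta R)$ of $x_0$, and they give $\Lambda\|e_k\|=O(\eta^22^{-k})$.

Taylor expansion at $p_k$ yields

$$
(I+D_k)s_k=-A_k^{-1}K(x_k)=-e_k+O(\Lambda\|e_k\|^2).
$$

For small $\eta$, it follows that $\frac12\|e_k\|\le\|s_k\|\le\frac32\|e_k\|$ and

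$$
e_{k+1}=e_k+Ps_k=-PD_ks_k+O(\Lambda\|e_k\|^2). \tag{4.1}
$$

In particular, $\|e_{k+1}\|\le\frac12\|e_k\|$.

The same expansion gives $A_k^{-1}K(x_{k+1})=e_{k+1}+O(\Lambda\|e_k\|^2)$. Since $A_{k+1}=A_k+O(\Lambda\|e_k\|)$, the matrix update becomes $D_{k+1}=D_k-PD_k\hat s_k\hat s_k^H+O(\Lambda\|e_k\|)$. Thus

$$
\begin{aligned}
(I-P)D_{k+1}&=(I-P)D_k+O(\eta^22^{-k}),\\
PD_{k+1}&=PD_k(I-\hat s_k\hat s_k^H)+O(\eta^22^{-k}).
\end{aligned}
$$

Summation gives $\|D_{k+1}\|=O(\eta)$ uniformly in $k$, which closes the induction.

The second relation also implies

$$
\|PD_{k+1}\|_F^2\le\|PD_k\|_F^2-\|PD_k\hat s_k\|^2+O(2^{-k}).
$$

Hence $PD_k\hat s_k\to0$, and (4.1) shows that $\|e_{k+1}\|/\|e_k\|\to0$. The steps are summable, the limit $x_\infty$ lies in $x_0+\ker P$, and $\|e_k\|/\kappa\le\|x_k-x_\infty\|\le3\|e_k\|$. ∎

*Proof of Theorem 3.1(i).* Choose $z\in\mathcal Z$ close to $v_*$ with $a(0)z\ne0$, and put $x_0=(z,0)$. Let $P$ be the orthogonal projector with kernel $\mathcal T\times\{0\}$. By (3.4), there is an invertible $J^\circ$ arbitrarily close to $F'(x_0)$ with $J^\circ P=F'(x_0)$. The map $K=(J^\circ)^{-1}F$ vanishes on $x_0+\ker P$ and satisfies $K'(x_0)=P$. Lemma 4.1, with $R$ small, applies to all starting values in a neighborhood of $(x_0,J^\circ)$. ∎

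For Theorem 3.2, the inverse of the initial matrix may be as large as $1/|\lambda_1|$, so the lemma does not apply at $x_1$. Because $F$ is linear in $v$, it does apply after one step.

*Proof of Theorem 3.2.* Put $t=\lambda_1$, $\epsilon=\|x_1-x_*\|\ge|t|$ and $J=F'(x_1)$. The function $G(t)=tM(t)^{-1}$ is analytic at zero. Expanding $G(t)M(t)=tI$ gives

$$
G(0)M(0)=0,\qquad G(0)M'(0)z=z\quad(z\in\mathcal E). \tag{4.2}
$$

Hence $p:=G(t)M'(t)v_1=v_*+O(\epsilon)$. Let $\hat v=p/(c^Hp)$. The equation $J(d,\tau)=f$ is equivalent to $td+\tau p=G(t)f$. Since $c^Hd=0$,

$$
J^{-1}f=\left(\frac1t(I-\hat vc^H)G(t)f,\ \frac{c^HG(t)f}{c^Hp}\right). \tag{4.3}
$$

In particular, $\|J^{-1}\|=O(1/|t|)$. We work with $K=J^{-1}F$ and $B_k=J^{-1}J_k$. Then $B_1=I+O(t)$, and $K'$ has Lipschitz constant $\Lambda=O(1/|t|)$ near $x_*$.

*The first step.* By (4.3), the Newton step at $x_1$ is $s=(\hat v-v_1,-t/(c^Hp))$. It is nonzero and of size $O(\epsilon)$. Its last component is $O(t)$ and $F$ is linear in $v$, so $F(x_1+s)=O(|t|\|s\|)$. Since $\Delta x_1=B_1^{-1}s=s+O(|t|\|s\|)$, also $F(x_2)=O(|t|\|s\|)$.

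Let $z\in\mathcal Z$ be the component of $v_2$ in (3.3), and put $x_0=(z,0)$. Since $a(0)$ is invertible, (3.2) and (3.3) give

$$
\|x_2-x_0\|=O(|t|\|s\|),\qquad z=\hat v+O(|t|\|s\|). \tag{4.4}
$$

*The derivative $V=K'(x_0)$.* By (4.2) and (4.4), $G(t)M(0)=O(t)$ and $G(t)M'(0)z=\hat v+O(t)$. As $(I-\hat vc^H)\hat v=0$, formula (4.3) shows that $V=J^{-1}F'(x_0)$ is bounded uniformly in $x_1$. Consequently,

$$
F'(x_0)(V-I)=(F'(x_0)-J)V=O(\epsilon).
$$

Let $P_0$ be the orthogonal projector with kernel $\mathcal T\times\{0\}$. By (3.4) and continuity, $F'(x_0)$ is uniformly bounded below on the range of $P_0$. Therefore $P_0(V-I)=O(\epsilon)$.

The map $P=P_0+(I-P_0)V$ vanishes on $\mathcal T\times\{0\}$, and $I-P=(I-P_0)(I-V)$ maps into that space. So $P$ is a projector with kernel $\mathcal T\times\{0\}$. It satisfies $\|P\|=O(1)$ and $V-P=P_0(V-I)=O(\epsilon)$.

*Conclusion.* From (4.4) we obtain

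$$
K(x_2)=V(x_2-x_0)+O(\Lambda\|x_2-x_0\|^2)=O(|t|\|s\|),
$$

so $B_2=I+O(t)$. With $R=|t|\sqrt\epsilon$, both $\Lambda R$ and $\|x_2-x_0\|/R$ are $O(\sqrt\epsilon)$. For small $\epsilon$, Lemma 4.1 applies with the starting value $(x_2,B_2)$. ∎

## 5. Structure of the iterates and linear convergence

In this section and the next, $m\ge2$.

### 5.1. A two-step form

Write $v_k=z_k+\Gamma(\lambda_k)z_k+w_k$ as in (3.3), and define

$$
M_kd=J_k(d,0),\qquad\sigma_k=\frac{z_k-z_{k-1}}{\Delta\lambda_{k-1}},\qquad\omega_k=(z_k,\sigma_k,M_k),\qquad W_k=\frac{w_k}{\lambda_k^m}.
$$

We split $d\in c^\perp$ as $d=d^{\mathcal Y}+d^{\mathcal T}$. Given a number $\alpha_k$, a bar denotes extrapolation of a sequence: $\bar r_k=r_k+\alpha_k(r_k-r_{k-1})$.

**Lemma 5.1 (Two-step form).** *Let $k\ge2$ and $\Delta\lambda_{k-1}\ne0$. Suppose that the linear system*

$$
M_kd_k+r_k+\alpha_k(r_k-r_{k-1})=0 \tag{5.1}
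$$

*for $(d_k,\alpha_k)\in c^\perp\times\mathbb C$ is nonsingular, and that $\alpha_k\ne0$. Then $J_k$ is invertible and $\Delta\lambda_k=\alpha_k\Delta\lambda_{k-1}$. If $\lambda_{k-1},\lambda_k,\lambda_{k+1}$ are small, then*

$$
w_{k+1}=\bar w_k+d_k^{\mathcal Y}-\Gamma(\lambda_{k+1})d_k^{\mathcal T}+\sum_{i\ge j}q_i(z_k-\lambda_k\sigma_k,\sigma_k)\,\epsilon_{k,i}, \tag{5.2}
$$

*where, in terms of a second divided difference of $t\mapsto t^i$,*

$$
\epsilon_{k,i}=\lambda_{k+1}^i-\lambda_k^i-\alpha_k(\lambda_k^i-\lambda_{k-1}^i)=\Delta\lambda_k(\Delta\lambda_k+\Delta\lambda_{k-1})\,[\lambda_{k-1},\lambda_k,\lambda_{k+1}]t^i .
$$

*Moreover,*

$$
\sigma_{k+1}=\sigma_k+\frac{d_k^{\mathcal T}}{\Delta\lambda_k},\qquad z_{k+1}=z_k+\sigma_{k+1}\Delta\lambda_k,\qquad\|M_{k+1}-M_k\|\le\frac{\|r_{k+1}\|}{|\Delta\lambda_k|}. \tag{5.3}
$$

*Proof.* Every vector in $c^\perp\times\mathbb C$ is uniquely of the form $\alpha\Delta x_{k-1}+(d,0)$. By the secant condition $J_k\Delta x_{k-1}=r_k-r_{k-1}$, system (5.1) is $J_k\Delta x_k=-r_k$ in these coordinates. Together with (2.1), this gives all claims except (5.2).

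Let $\chi(t)=\Gamma(t)(z_k+(t-\lambda_k)\sigma_k)$ and $\chi_i=\chi(\lambda_i)$. The $\mathcal Y$-component of $v_i$ is $w_i+\chi_i$ for $i=k-1,k$. For $i=k+1$ it is $w_{k+1}+\chi_{k+1}+\Gamma(\lambda_{k+1})d_k^{\mathcal T}$. Since $v_{k+1}=\bar v_k+d_k$, this last expression equals $\bar w_k+\bar\chi_k+d_k^{\mathcal Y}$. Expanding $\bar\chi_k-\chi_{k+1}$ with the power series of $\chi$ gives (5.2). ∎

In both regimes below we will have

$$
\|d_k\|+\|r_{k+1}\|=O(|\lambda_k|^m),\qquad|\Delta\lambda_k|^2\asymp|\lambda_k|^{m-j+2}. \tag{5.4}
$$

Since $j\ge2$, it then follows from (5.3), as long as $\sigma_k$ is bounded, that

$$
\|\omega_{k+1}-\omega_k\|=O(|\Delta\lambda_k|). \tag{5.5}
$$

Thus $\omega_k$ acts as a slowly varying parameter. The other variables, suitably scaled, will obey a recursion $X_{k+1}=\Psi(X_k,\pi_k)$ with $\Psi$ analytic and a parameter $\pi_k$ which includes $\omega_k$.

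We call a cycle of $\Psi(\cdot,\pi^\circ)$ *attracting* if the derivative of the period map has spectral radius less than one. In a suitable norm, the period map then contracts every sufficiently small closed ball $\mathcal U$ about a point of the cycle into its interior. By continuity, this remains true if each step uses its own parameter from a small neighborhood $\mathcal P$ of $\pi^\circ$. Hence a sequence which starts in $\mathcal U$ follows the cycle as long as $\pi_k\in\mathcal P$. Its distance from the cycle is as small as we wish if $\mathcal U$ and $\mathcal P$ are small.

### 5.2. Starting values

Choose $z^\circ\in\mathcal Z$ close to $v_*$ and $\sigma^\circ\in\mathcal T$ such that $a^\circ:=a(0)z^\circ\ne0$ and, if $j<m$, also $q_j(z^\circ,\sigma^\circ)\ne0$. This is possible because both expressions are affine and not identically zero. Choose a linear map $L:\mathcal T\to\mathcal C$ of small norm with $\mathcal C=L\mathcal T\oplus\operatorname{span}(a^\circ)$.

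For small linear maps $E:\mathcal Y\to\mathcal Y$ and $e:\mathcal Y\to\mathbb C$, to be specified, define

$$
M^\circ d=(M(0)-a^\circ e)(I-E)^{-1}d^{\mathcal Y}+Ld^{\mathcal T},\qquad\omega^\circ=(z^\circ,\sigma^\circ,M^\circ). \tag{5.6}
$$

The map $M^\circ$ is injective, and for $W\in\mathcal Y$ and $\tau\in\mathbb C$,

$$
M^\circ d+M(0)W+\tau a^\circ=0\iff d^{\mathcal T}=0,\quad d^{\mathcal Y}=-(I-E)W,\quad\tau+e(W)=0. \tag{5.7}
$$

Fix $W_1,W_2\in\mathcal Y$ with $1+e(W_1)\ne0$. Let $\lambda_1,\lambda_2\to0$ in such a way that $|\lambda_1|\asymp|\lambda_2|$ and $|\lambda_2-\lambda_1|^2\asymp|\lambda_2|^{m-j+2}$. Define $x_1$, $x_2$ and $J_1$ by

$$
z_i=z^\circ+\lambda_i\sigma^\circ,\qquad w_i=\lambda_i^mW_i,\qquad M_1=M^\circ,\qquad J_1(x_2-x_1)=-r_1. \tag{5.8}
$$

Then $r_1/\lambda_1^m\to M(0)W_1+a^\circ$, which by (5.7) is not in the range of $M^\circ$. So $J_1$ is eventually invertible, and the first step of (2.1) leads to $x_2$.

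Furthermore, $r_1/\Delta\lambda_1$ and $r_2/\Delta\lambda_1$ tend to zero, and $\Delta v_1/\Delta\lambda_1\to v^{(1)}:=\Gamma_1z^\circ+\sigma^\circ$. Hence $\omega_2\to\omega^\circ$, and

$$
J_1(d,\tau)\to M^\circ(d-\tau v^{(1)}),\qquad\text{while}\qquad F'(z^\circ,0)(d,\tau)=M(0)(d-\tau v^{(1)}).
$$

If $z^\circ-v_*$, $L$, $E$ and $e$ are small enough, these starting values therefore satisfy the two inequalities in Theorem 3.1.

### 5.3. The case $j=m$

*Proof of Theorem 3.1(ii).* Take $E=0$ and $e=0$. Put

$$
\rho_k=\lambda_k/\lambda_{k-1},\qquad X_k=(\rho_k,W_{k-1},W_k),\qquad\pi_k=(\omega_k,\lambda_k).
$$

Insert (3.3) in (5.1), and divide (5.1) and (5.2) by $\lambda_k^m$, using $d_k/\lambda_k^m$ as the unknown. Together with $\rho_{k+1}=1+\alpha_k(1-1/\rho_k)$, this gives a recursion $X_{k+1}=\Psi(X_k,\pi_k)$. The map $\Psi$ is analytic also at $\lambda_k=0$, wherever the scaled system is nonsingular and $\rho_k\rho_{k+1}\ne0$.

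At $\pi^\circ=(\omega^\circ,0)$, (5.7) shows that the scaled system is nonsingular for $\rho_k^m\ne1$, and that $1+\alpha_k(1-\rho_k^{-m})=0$. The terms $\bar w_k$ and $d_k^{\mathcal Y}$ in (5.2) cancel, and we obtain

$$
\Psi(X_k,\pi^\circ)=\bigl(\Phi(\rho_k),\,W_k,\,q_m(z^\circ,\sigma^\circ)\bigr),\qquad\Phi(\rho)=1-\Bigl(\sum_{i=0}^{m-1}\rho^{-i}\Bigr)^{-1}.
$$

For $\rho>0$,

$$
\Phi'(\rho)=-\frac{\sum_{i=2}^{m}(i-1)\rho^{-i}}{\bigl(\sum_{i=0}^{m-1}\rho^{-i}\bigr)^2}\in(-1,0),
$$

because the expanded denominator has constant term one and a coefficient of at least $i-1$ at $\rho^{-i}$ for $2\le i\le m$. Since $\Phi(1)=1-1/m$, the map $\Phi$ is a contraction of $[1-1/m,1]$ into $[1-1/m,1)$. Its fixed point satisfies $\rho^m+\rho^{m-1}=1$ and so equals $\theta_m$.

Define $X^\circ(\omega)=(\theta_m,q_m(z,\sigma),q_m(z,\sigma))$. We have shown that $X^\circ(\omega^\circ)$ is an attracting fixed point of $\Psi(\cdot,\pi^\circ)$. Choose small neighborhoods $\mathcal U$ and $\mathcal P$ as in Section 5.1.

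As long as $X_k\in\mathcal U$ and $\pi_k\in\mathcal P$, Lemma 5.1 applies, $|\lambda_k|$ decreases geometrically, and (5.4) holds. By (5.5), the total variation of $\omega_k$ is then $O(|\lambda_2|)$. Suppose that $X_2$ is interior to $\mathcal U$ and that $\pi_2$ is sufficiently close to $\pi^\circ$. By induction, $X_k\in\mathcal U$ and $\pi_k\in\mathcal P$ for all $k$. The conditions on $X_2$ and $\pi_2$ are open conditions on $(x_1,J_1)$, and (5.8) satisfies them when $X_2=X^\circ(\omega^\circ)$ and $\lambda_2$ is small.

It follows that $\lambda_k\to0$, $w_k\to0$ and $\omega_k\to\omega_\infty$. All iterates are close to $(z^\circ,0)$.

It remains to identify the factor. For every $\omega$ near $\omega^\circ$, the point $X^\circ(\omega)$ is fixed by $\Psi(\cdot,(\omega,0))$. Indeed, the two scaled residuals $r_{k-1}/\lambda_{k-1}^m$ and $r_k/\lambda_k^m$ coincide there, so the scaled system is solved by a zero correction and $\alpha_k=1/(\theta_m^{-m}-1)$. The maps $\Psi(\cdot,\pi_k)$ contract $\mathcal U$ with a common factor $\vartheta<1$. Therefore

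$$
\|X_{k+1}-X^\circ(\omega_\infty)\|\le\vartheta\|X_k-X^\circ(\omega_\infty)\|+o(1),
$$

and $\rho_k\to\theta_m$. ∎

*Proof of Theorem 3.3.* Here $\mathcal T=\{0\}$, $z_k=v_*$, and $M^\circ$ is the restriction of $M(0)$ to $\mathcal Y$. By (3.2) and (3.3), $W_1$ is bounded. Put

$$
\Delta\lambda_1=\lambda_1\tau,\qquad w_1+\Delta v_1-\Delta\lambda_1\Gamma'(\lambda_1)v_*=\lambda_1^m\widetilde W .
$$

Linearizing (3.3) turns the first step into the linear system

$$
M(\lambda_1)\widetilde W+(1+m\tau)\,a(\lambda_1)v_*+\tau\,O(\lambda_1)=0 .
$$

For small $\lambda_1$ it is nonsingular, with $\tau=-1/m+O(\lambda_1)$ and $\widetilde W=O(\lambda_1)$. Since $\Gamma_iv_*=0$ for $2\le i<m$,

$$
w_2=\lambda_1^m\widetilde W-\bigl(\Gamma(\lambda_2)-\Gamma(\lambda_1)-\Delta\lambda_1\Gamma'(\lambda_1)\bigr)v_*=O(\lambda_1^m).
$$

Thus $\pi_2=\pi^\circ+O(\lambda_1)$, and $X_2$ lies within $O(\lambda_1)$ of a compact set on which $\rho=1-1/m$. On this set the iterates of $\Psi(\cdot,\pi^\circ)$ are defined and converge uniformly to $X^\circ(\omega^\circ)$.

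By continuity and (5.5), there is a fixed $k_0$ such that, for small $\lambda_1$, the point $X_{k_0}$ is interior to $\mathcal U$ and $\pi_{k_0}=\pi^\circ+O(\lambda_1)$. The preceding proof applies from that index on. ∎

## 6. Sublinear convergence

If $j<m$, a step of size $|\lambda_k|$ contributes a term of order $|\lambda_k|^j$ to (5.2), which exceeds the term of order $|\lambda_k|^m$ in (3.3). The two are balanced by the much shorter steps in (5.4). We show that the iteration can be trapped on this scale.

### 6.1. A scalar recurrence

The scaling will lead to the following recurrence, with a parameter $\beta\in\mathbb C$ and $\bar f_k=f_k+\alpha_k(f_k-f_{k-1})$:

$$
\begin{aligned}
\alpha_k&=\frac{g_k}{g_{k-1}-g_k},&h_k&=\alpha_kh_{k-1},\\
f_{k+1}&=h_k(h_k+h_{k-1}),\qquad&g_{k+1}&=1+f_{k+1}+\beta\bar f_k .
\end{aligned} \tag{6.1}
$$

Its state is $(h_{k-1},f_{k-1},f_k,g_{k-1},g_k)\in\mathbb C^5$.

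**Lemma 6.1 (An attracting cycle with drift).** *There is $\beta\ne0$ for which (6.1) has an attracting cycle of period seven, with all $h_k\ne0$ and $h_0+\dots+h_6\ne0$.*

The cycle consists of five short steps, one long step, and a step which almost undoes the long one. The long step is caused by $g_4\approx g_5\approx1$, an effect of the same kind as the finite termination on linear systems in [6]. We obtain the cycle by a bifurcation from $h_0=0$, and verify the nondegeneracy conditions by exact arithmetic modulo 17.

*Proof.* **Step 1: the period map near $h_0=0$.** Let $H=h_0^2$ and $\xi=(f_0,f_1,g_0,g_1)$. Write

$$
h_k=h_0p_k\ \ (0\le k\le4),\qquad f_k=H\varphi_k\ \ (2\le k\le5),\qquad g_k=1+H\psi_k\ \ (k=4,5).
$$

Then $p_0=1$, and for $1\le k\le 4$ we have $p_k=\alpha_kp_{k-1}$ and $\varphi_{k+1}=p_k(p_k+p_{k-1})$. For $k=3,4$ we have $\psi_{k+1}=\varphi_{k+1}+\beta\bar\varphi_k$.

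The step $k=5$ gives $h_5=\ell/h_0$, $f_6=\varphi_6/\hat H$ and $g_6=\psi_6/\hat H$, where

$$
\begin{gathered}
\ell=\frac{p_4g_5}{\psi_4-\psi_5},\qquad\hat H=\frac H{\ell^2},\qquad\bar f_5=H\varphi_5+\frac{\ell(\varphi_5-\varphi_4)}{p_4},\\
\varphi_6=1+\frac{Hp_4}{\ell},\qquad\psi_6=\varphi_6+\hat H(1+\beta\bar f_5).
\end{gathered}
$$

With $\kappa_6=g_5/(\psi_6-\hat Hg_5)$ and $\kappa_7=g_7/(\psi_6-\hat Hg_7)$, the last two steps are

$$
\begin{aligned}
\alpha_6&=-1-\hat H\kappa_6,&f_7&=-\alpha_6\kappa_6,&\bar f_6&=-\kappa_6\varphi_6-\alpha_6H\varphi_5,\\
\alpha_7&=\hat H\kappa_7,&f_8&=\alpha_6^2\kappa_7(1+\alpha_7),\quad&\bar f_7&=(1+\alpha_7)f_7-\kappa_7\varphi_6,
\end{aligned}
$$

with $g_7$ and $g_8$ given by (6.1). The period map is therefore

$$
(h_0,\xi)\mapsto\bigl(h_0\,\mu(H,\xi),\ \Xi(H,\xi)\bigr),\qquad\mu=\frac{\alpha_6\kappa_7}{\ell},\qquad\Xi=(f_7,f_8,g_7,g_8).
$$

The sum of the steps is

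$$
h_0+\dots+h_6=h_0\,\Sigma,\qquad\Sigma=p_0+\dots+p_4-\kappa_6/\ell .
$$

The only divisors in these formulas are

$$
g_{k-1}-g_k\ \ (1\le k\le4),\quad\psi_4-\psi_5,\quad p_4,\quad\ell,\quad\psi_6-\hat Hg_5,\quad\psi_6-\hat Hg_7. \tag{6.2}
$$

Where they are nonzero, $\mu$, $\Xi$ and $\Sigma$ are analytic in $(H,\xi,\beta)$, also at $H=0$.

At $H=0$ we have $\varphi_6=\psi_6=\kappa_6=1$, $\alpha_6=-1$ and $\alpha_7=0$. Hence, independently of $\xi$,

$$
\Xi(0,\xi)=\xi^{(0)}:=(1,\ 2-\beta,\ 2-\beta,\ 3-2\beta+\beta^2).
$$

Define rational functions of $\beta$ by

$$
\xi^{(1)}=\partial_H\Xi,\qquad\mu_0=\mu,\qquad\mu_1=\partial_H\mu+(\partial_\xi\mu)\,\xi^{(1)},\qquad\Sigma_0=\Sigma,
$$

all evaluated at $(0,\xi^{(0)})$. Since $\partial_\xi\Xi=0$ at $H=0$, the vector $\xi^{(0)}+H\xi^{(1)}$ is the unique solution of $\xi=\Xi(H,\xi)$ modulo $H^2$ with constant term $\xi^{(0)}$. At this solution, $\mu=\mu_0+\mu_1H$ modulo $H^2$.

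**Step 2: two exact evaluations.** First take $\beta=-1$, $H=0$ and $\xi=\xi^{(0)}=(1,3,3,6)$. Then

$$
\begin{gathered}
(g_2,g_3)=(2,\tfrac52),\qquad(p_1,\dots,p_4)=(-2,-1,5,\tfrac{10}3),\qquad(\varphi_2,\dots,\varphi_5)=(2,3,20,\tfrac{250}9),\\
(\psi_4,\psi_5)=(22,-\tfrac{32}9),\qquad\ell=\tfrac3{23},\qquad\mu_0=-23 .
\end{gathered} \tag{6.3}
$$

All divisors (6.2) are units modulo 17, and $-23\not\equiv1\pmod{17}$.

Next take $\beta=3$ and compute in $\mathbb F_{17}[H]/(H^2)$, starting from

$$
\xi=(1+9H,\ 16+6H,\ 16+6H,\ 6+4H).
$$

Its constant term is $\xi^{(0)}$. The first four steps are as follows.

| $k$ | $\alpha_k$ | $p_k$ | $\varphi_{k+1}$ | extrapolated value | $g_{k+1}$ |
|---|---|---|---|---|---|
| 1 | $4+3H$ | $4+3H$ | $3+10H$ | $\bar f_1=8+5H$ | $8+H$ |
| 2 | $13+2H$ | $1+13H$ | $5+13H$ | $\bar f_2=13$ | $6+5H$ |
| 3 | $3$ | $3+5H$ | $12+6H$ | $\bar\varphi_3=11+5H$ | $1+11H$ |
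| 4 | $7+14H$ | $4+9H$ | $11$ | $\bar\varphi_4=10+4H$ | $1+7H$ |

Thus $\psi_4=11+4H$, $\psi_5=7+12H$, $\ell=1+7H$ and $\hat H=H$. The constant term of $\bar f_5$ is $4$, so $\varphi_6=1+4H$ and $\psi_6=1$. Finally,

$$
\begin{aligned}
\kappa_6&=1+8H,&\alpha_6&=-1-H,&f_7&=1+9H,&\bar f_6&=-1-H,&g_7&=16+6H,\\
\kappa_7&=16+7H,&\alpha_7&=-H,&f_8&=16+6H,&\bar f_7&=2+5H,&g_8&=6+4H .
\end{aligned}
$$

So $\Xi=\xi$, and $\xi$ is the reduction of $\xi^{(0)}+H\xi^{(1)}$. The divisors (6.2) have the constant terms $10,15,2,5,4,4,1,1,1$, and $\mu=1+4H$. At $\beta=3$ we conclude that

$$
\mu_0\equiv1,\qquad\mu_1\equiv4,\qquad\Sigma_0\equiv12\pmod{17}. \tag{6.4}
$$

**Step 3: a complex parameter.** Let $\mathcal O$ be the local ring of fractions $A/B$ with $A,B\in\mathbb Z[\beta]$ and $B(3)\not\equiv0\pmod{17}$. By Step 2, the divisors (6.2) at $(0,\xi^{(0)})$ are, one after the other, units of $\mathcal O$. So $\mu_0$, $\mu_1$ and $\Sigma_0$ belong to $\mathcal O$. By (6.4), $\mu_1$ and $\Sigma_0$ are units, as is $\beta$.

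Write $\mu_0-1=A/B$ in this form. By (6.4), $A(3)\equiv0\pmod{17}$. By (6.3), the reduction of $\mu_0$ to $\mathbb F_{17}(\beta)$ is not identically one, so $A$ is not divisible by 17. Hence $A$ has a nonconstant primitive irreducible factor $A_1$ with $A_1(3)\equiv0\pmod{17}$. Let $\beta_0\in\mathbb C$ be a root of $A_1$.

By Gauss's lemma, an integer polynomial which vanishes at $\beta_0$ is a multiple of $A_1$ in $\mathbb Z[\beta]$. It therefore vanishes at 3 modulo 17. It follows that every element of $\mathcal O$ is defined at $\beta_0$, and that every unit is nonzero there.

Thus $\beta_0\ne0$ and $\mu_0(\beta_0)=1$, while $\mu_1$, $\Sigma_0$ and all divisors (6.2) are nonzero at $\beta_0$. The function $\mu_0$ is not constant, by (6.3).

**Step 4: the cycle.** By the implicit function theorem, the equation $\xi=\Xi(H,\xi)$ has an analytic solution $\xi^{(0)}+H\xi^{(1)}+O(H^2)$ near $(H,\beta)=(0,\beta_0)$. Along it, $\mu=\mu_0+\mu_1H+O(H^2)$. Since $\mu_1(\beta_0)\ne0$, the equation $\mu=1$ defines an analytic function $H(\beta)$ with $H(\beta_0)=0$. This function is not constant, because $\mu_0$ is not.

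By the open mapping theorem, there are parameters $\beta\to\beta_0$ for which $\mu_1(\beta_0)H(\beta)$ is real and negative. Taking $h_0$ to be a square root of $H(\beta)$, we obtain cycles of (6.1). Since $h_7=h_0\ne0$, no $h_k$ vanishes. The sum $h_0\Sigma$ is nonzero for $\beta$ close to $\beta_0$.

Near $h_0\ne0$ we may use $H$ as a coordinate, and the period map becomes $(H,\xi)\mapsto(H\mu^2,\Xi)$. As $\beta\to\beta_0$, its derivative at the fixed point satisfies

$$
\begin{bmatrix}1+2H\partial_H\mu&2H\partial_\xi\mu\\ \partial_H\Xi&\partial_\xi\Xi\end{bmatrix}\longrightarrow\begin{bmatrix}1&0\\ \xi^{(1)}&0\end{bmatrix}.
$$

Four eigenvalues tend to zero. The fifth tends to the simple eigenvalue one and has an eigenvector $(1,\xi^{(1)}+o(1))$. The first row shows that it equals $1+2H(\mu_1(\beta_0)+o(1))$. For our parameters, this has modulus less than one when $\beta$ is close enough to $\beta_0$. ∎

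### 6.2. The case $j<m$

Every value of $\beta$ can be realized by an arbitrarily small error in the initial matrix. This is where we need $\dim\mathcal Y\ge2$.

*Proof of Theorem 3.1(iii).* Take $\beta$ from Lemma 6.1. Extend $b_1=\binom j2q_j(z^\circ,\sigma^\circ)\ne0$ to a basis $b_1,b_2,\dots$ of $\mathcal Y$. For a small fixed $\delta>0$, define the maps in (5.6) by

$$
Eb_1=\delta b_2,\qquad e(b_1)=\delta^2,\qquad e(b_2)=\delta\beta,
$$

with all other values of $E$ and $e$ on the basis equal to zero.

*Scaling.* Let $\nu=(m-j)/2$, let $\eta_k$ be a square root of $\lambda_k^{m-j}$, and put

$$
D_k=\frac{\Delta\lambda_{k-1}}{\lambda_k\eta_k},\qquad X_k=(D_k,W_{k-1},W_k),\qquad\pi_k=(\omega_k,\lambda_k,\eta_k).
$$

Then $\lambda_{k-1}=\lambda_k(1-\eta_kD_k)$ and $\lambda_{k+1}=\lambda_k(1+\eta_k\alpha_kD_k)$. Once $\eta_2$ is chosen, we continue the square root with principal powers, so that

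$$
\eta_{k+1}=\eta_k(1+\eta_k\alpha_kD_k)^\nu,\qquad D_{k+1}=\alpha_kD_k(1+\eta_k\alpha_kD_k)^{-1-\nu}. \tag{6.5}
$$

In (5.2) we have

$$
\frac{\epsilon_{k,i}}{\lambda_k^m}=\alpha_k(\alpha_k+1)D_k^2\,\lambda_k^{i-j}\,[\,1-\eta_kD_k,\ 1,\ 1+\eta_k\alpha_kD_k\,]t^i .
$$

Dividing (5.1) and (5.2) by $\lambda_k^m$ therefore gives a recursion $X_{k+1}=\Psi(X_k,\pi_k)$. With $\lambda_k$ and $\eta_k$ treated as independent variables, $\Psi$ is analytic near $\pi^\circ=(\omega^\circ,0,0)$ wherever the scaled system is nonsingular.

*The limit map.* At $\pi^\circ$ the scaled system is $M^\circ d+M(0)\bar W_k+a^\circ=0$. Put $g_k=1+e(W_k)$. By (5.7), the system is nonsingular if $g_k\ne g_{k-1}$. Since $[1,1,1]t^j=\binom j2$, the map $\Psi(\cdot,\pi^\circ)$ is given by

$$
\alpha_k=\frac{g_k}{g_{k-1}-g_k},\qquad D_{k+1}=\alpha_kD_k,\qquad W_{k+1}=E\bar W_k+D_{k+1}(D_{k+1}+D_k)\,b_1 .
$$

Write $h_{k-1}=\delta D_k$ and $W_k=\delta^{-2}f_kb_1+\delta^{-1}f_k'b_2+W_k''$, with $W_k''$ in the span of the other basis vectors. Then

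$$
g_k=1+f_k+\beta f_k',\qquad f_{k+1}=h_k(h_k+h_{k-1}),\qquad f'_{k+1}=\bar f_k,\qquad W''_{k+1}=0 .
$$

As $\beta\ne0$, we may use $g_k$ in place of $f_k'$ as a coordinate. The limit map is then the direct product of (6.1) and a nilpotent linear map.

By Lemma 6.1, it has an attracting cycle of period seven on which $D_k$, $\alpha_k$ and $g_k$ are nonzero. The mean $D^\circ$ of $D_k$ over the cycle is also nonzero.

*Trapping.* Put $\zeta_k=-1/(\nu D^\circ\eta_k)$. This is the usual substitution near a parabolic fixed point; see [11]. By (6.5),

$$
\zeta_{k+1}-\zeta_k=D_{k+1}/D^\circ+O(\eta_k).
$$

Choose sufficiently small neighborhoods $\mathcal U$ and $\mathcal P$ as in Section 5.1, and let $X_2\in\mathcal U$. As long as the parameters remain in $\mathcal P$, Lemma 5.1 applies, (5.4) holds, and

$$
|\zeta_{k+1}-\zeta_k|\le C,\qquad|\zeta_{k+7}-\zeta_k-7|\le1 . \tag{6.6}
$$

Suppose that $\operatorname{Re}\zeta_2>N$ with $N$ large. Then (6.6) gives $\operatorname{Re}\zeta_k\ge(N+k)/2$. Since $|\lambda_k|=|\eta_k|^{1/\nu}$,

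$$
|\eta_k|=O\bigl((N+k)^{-1}\bigr),\qquad|\lambda_k|=O\bigl((N+k)^{-1/\nu}\bigr),\qquad|\Delta\lambda_k|=O\bigl((N+k)^{-1-1/\nu}\bigr),
$$

with constants independent of $N$ and $k$. By (5.5), the total variation of $\omega_k$ is $O(N^{-1/\nu})$. If $N$ is large and $\omega_2$ is close to $\omega^\circ$, induction shows that $\pi_k\in\mathcal P$ for all $k$. Hence the iteration never breaks down and stays close to $(z^\circ,0)$.

*The rate.* By (6.6), $|\zeta_k|\asymp k$, and so $|\lambda_k|\asymp k^{-1/\nu}$. The vectors $z_k$ converge to some $v_\infty\in\mathcal Z$, with

$$
\|z_k-v_\infty\|=O\Bigl(\sum_{i\ge k}|\Delta\lambda_i|\Bigr)=O(k^{-1/\nu}).
$$

Also $v_k-z_k=O(\lambda_k)$. Thus $\|x_k-x_\infty\|\asymp k^{-1/\nu}=k^{-2/(m-j)}$.

*The open set.* It suffices that $X_2$ is interior to $\mathcal U$, that $\operatorname{Re}\zeta_2>N$, and that $\omega_2$ is close to $\omega^\circ$. With a locally continuous choice of $\eta_2$, these are open conditions on $(x_1,J_1)$.

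To satisfy them, let $X_2$ be the point of the cycle at the center of $\mathcal U$, and let $\zeta_2$ be large and positive. Choose $\lambda_2$ with $\lambda_2^{m-j}=\eta_2^2$, and put $\lambda_1=\lambda_2(1-\eta_2D_2)$. On the cycle $1+e(W_1)\ne0$, so (5.8) provides a starting value with all required properties. ∎

## 7. Conclusions and outlook

The convergence of Broyden's method for NEPs depends on more than the singularity of the Jacobian. With a sufficiently accurate initial Jacobian, convergence to semisimple eigenvalues remains superlinear. When all partial multiplicities are at least two, the integers $m$ and $j$ give rates which are attained on open sets of starting values, and these rates can be sublinear. Mannel's observations [10] on singularities of higher order thus have a counterpart for NEPs with $j=m$. On the other hand, Example 3.4 shows that linear convergence cannot hold for almost all starting values near $(x_*,F'(x_*))$ in general.

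Three questions are not settled here:

- The case $j<m$ with $\operatorname{rank}M(\lambda_*)=1$ is not covered, since the construction then lacks the parameter $\beta$.
- We do not know whether the sublinear regime is reached locally from $J_1=F'(x_1)$.
- The analysis assumes exact arithmetic and gives no estimate of the size of the open sets in Theorem 3.1, so it does not say how often sublinear convergence occurs in computations.
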